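# Full-Batch Adversarial Training of Shallow Neural Networks Can Take Exponentially Long to Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analysis shows that adversarial training of wide two-layer networks generalizes when the step size $\eta$ and the number of steps $T$ satisfy $\eta\sqrt T\lesssim1$. We ask how far this restriction can be relaxed in a favorable setting: logistic loss, exact attacks, full-batch gradient descent with constant $\eta\le1$, and data that the tangent features separate robustly with a small margin $\gamma$. For every sample size, we construct a distribution and finite perturbation sets on which a tanh network has zero robust training error after one step. Its robust test error is nevertheless close to one from order $1/(\eta\gamma^2)$ steps until order $e^{\sqrt{\eta\ln2}/\gamma}/(\eta\gamma^2)$ steps. An upper bound for sufficiently wide networks and large samples shows that **this exponent is sharp up to a factor $1+\mathcal O(\eta)$**. An exponential delay also occurs under $\ell_p$ attacks, for very wide networks with a non-monotone activation and a designed initialization. Exact proximal steps, a case of Moreau smoothing, have no such delay.

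## 1 Introduction

Adversarial training [Madry et al., 2018] often has a much smaller robust error on the sample than on new data [Rice et al., 2020]. Zhang, Wang, and Arora [2024] bound this gap for two-layer networks with smooth activation. With exact attacks and width $m\gtrsim\eta^2T^2$, they show that the expected robust test loss exceeds the training loss by a factor of at most $1/(1-\alpha_1)$. Here $\alpha_1=\mathcal O(\eta\sqrt T+\eta T/n)$ and $n$ is the sample size. This leads to the choice $\eta\asymp1/\sqrt T$, which gives risk $\mathcal O(R^2/\sqrt T)$ when a nearly perfect network lies at distance $R$ from the initialization. They also analyze descent on the Moreau envelope, and obtain better stability but the same final rate.

One might expect the restriction on $\eta\sqrt T$ to be unnecessary for separable data, where gradients decay quickly. Standard training then generalizes at a constant step size [Shamir, 2021, Taheri and Thrampoulidis, 2023], and linear adversarial training optimizes quickly [Charles et al., 2019]. We show that a constant step size has an exponential cost in the worst case, and we identify the exponent. For margin $\gamma$ (Assumption 2.1), exact attacks and $\eta\le1$, put

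$$\delta:=\frac{\sqrt{\eta\ln2}}{\gamma}.$$

Our contributions are the following.

1. For small $\gamma$ and every $n$, we construct an instance of polynomial dimension on which full-batch adversarial training of a tanh network fits the sample at once, but needs $\Omega(e^\delta/(\eta\gamma^2))$ steps to generalize. Increasing the width does not help.
2. We obtain a delay of $\exp(\Omega(\sqrt\eta/\gamma))$ under $\ell_p$ attacks for every non-monotone smooth activation, using a designed initialization and a sufficiently large width.
3. We prove a risk bound of $\widetilde{\mathcal O}\big(e^{\bar\delta}/(\eta\gamma^2T)+1/(\gamma^2n)\big)$ at width $\widetilde\Omega(\gamma^{-4})$, where $\bar\delta$ approaches $\delta/\sqrt{1-\eta/8}$ as the width grows. For exact proximal steps the exponential factor is absent.

With the best constant step size $\eta\le1$, the worst-case number of steps needed for risk $\varepsilon$ is therefore $\widetilde\Theta(\gamma^{-4}\varepsilon^{-1})$. On such data, Corollary 3.3 of Zhang et al. [2024] gives $\widetilde{\mathcal O}(\gamma^{-4}\varepsilon^{-2})$. Up to logarithms, it can be improved by a factor $1/\varepsilon$ and by no more.

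### 1.1 Related Work

**Stability Analysis.** The term $\eta\sqrt T$ is necessary for the argument stability of non-smooth convex optimization [Bassily et al., 2020], and it also appears in adversarial training [Xing et al., 2021]. Xiao et al. [2024] remove it by Moreau smoothing. Unstable parameters do not by themselves imply a large test error.

**Lower Bounds for Gradient Descent.** Amir et al. [2021] prove an $\Omega(\eta\sqrt T)$ excess risk bound in stochastic convex optimization. Their resulting $\varepsilon^{-4}$ iteration bound is the analogue of our $\gamma^{-4}$. Schliserman et al. [2024], Livni [2024], and Burla and Livni [2026] reduce the dimension and cover further regimes. We borrow three devices from this line: directions that are harmless only on the sample [Feldman, 2016], a maximum that forces orthogonal steps, and an encoding of the sample in the iterate. Perturbation sets indexed by subsets of the data appear in Montasser et al. [2019]. The gradient descent bounds above use designed convex losses and give polynomial iteration counts. Ours concerns the logistic loss of a network on separable data, and is exponential.

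**Separable Data and Delayed Generalization.** Without an adversary, the risk is $\widetilde{\mathcal O}(1/(\eta\gamma^2T)+1/(\gamma^2n))$ for linear models [Shamir, 2021, Schliserman and Koren, 2023] and for smooth networks [Taheri and Thrampoulidis, 2023]. We use the self-bounded weak convexity introduced in the latter work. Charles et al. [2019] give exponential lower bounds for reaching a large *training* margin, by standard gradient descent or by retraining with arbitrary empirical risk minimizers. They show that gradient-based adversarial training avoids these bounds. Feng and Paudice [2026] study its optimization and implicit bias at large step sizes. Generalization long after interpolation is called grokking [Power et al., 2022], and Beck et al. [2024] find it in logistic regression near the threshold of separability. Our delay occurs at a fixed population margin, for arbitrarily large samples.

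## 2 Problem Setup

**Notation.** We use the model of Zhang et al. [2024], with inputs in the Euclidean unit ball and labels $y\in\{\pm1\}$. The network is

$$f_W(x)=\sum_{s=1}^ma_s\phi(\langle W^{(s)},x\rangle),\qquad |a_s|=1/\sqrt m,$$

where $W^{(s)}$ is column $s$ of $W$, $|\phi'|\le1$, and $\phi'$ is $H$-Lipschitz. Only $W$ is trained. Unmarked norms are Euclidean or Frobenius. Let $\ell(r)=\ln(1+e^{-r})$ and $\sigma(r)=-\ell'(r)=1/(1+e^r)$.

**Adversarial Attacks.** Each input has a compact perturbation set $\mathcal B(x)\ni x$ inside the unit ball. The robust margin of $z=(x,y)$ is

$$h_z(W)=\min_{\tilde x\in\mathcal B(x)}yf_W(\tilde x).$$

An *exact attack* returns a minimizer. The robust test loss and test error are $L_{rob}(W)=\mathbb E_z\ell(h_z(W))$ and $\mathrm{err}_{rob}(W)=\mathbb P_z(h_z(W)\le0)$. We write $\widehat L$ for the average robust loss on an i.i.d. sample $S$ of size $n$.

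**Adversarial Training.** Given exact attacks $\tilde x_{t,i}$ against $W_t$, gradient descent (GD) sets

$$W_{t+1}=W_t+\frac\eta n\sum_{i=1}^n\sigma(h_{z_i}(W_t))\,y_i\nabla f_{W_t}(\tilde x_{t,i}).$$

**Optimizing the Moreau Envelope.** When the smoothing parameter equals the step size and subproblems are solved exactly, the Moreau algorithm of Zhang et al. [2024] becomes

$$V_0=W_0,\qquad V_{t+1}=\operatorname*{argmin}_V\ \widehat L(V)+\frac1{2\eta}\|V-V_t\|^2.$$

**Robust Separability.** We use a robust form of the tangent margin condition [Ji and Telgarsky, 2020].

**Assumption 2.1.** There are $\gamma\in(0,1]$ and $U$ with $\|U\|=1$ such that, for almost every $(x,y)$ and every $\tilde x\in\mathcal B(x)$,

$$yf_{W_0}(\tilde x)\ge0,\qquad y\langle\nabla f_{W_0}(\tilde x),U\rangle\ge\gamma.$$

The first condition holds whenever the initial network is identically zero. For a horizon $T$ we write

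$$\tau_t=\eta\gamma^2t,\qquad\Lambda=2+\ln(1+\tau_T).$$

## 3 Main Result

### 3.1 Lower Bounds for Adversarial Training

**Theorem 3.1.** There are absolute constants $\gamma_0>0$ and $C\ge1$ with the following property. Let $\gamma\le\gamma_0$, $\eta\le1$ and $n,T\ge1$. There is a distribution with balanced labels and finite perturbation sets, in dimension $\mathcal O(n^4\Lambda^4/(\eta\gamma^{11}))$, such that every tanh network with $W_0=0$ and $m\ge\Lambda^4/\gamma^4$ satisfies Assumption 2.1.

Run GD, letting the attack return the clean input at step $0$, when all perturbations tie. With probability at least $1-\gamma^4$ over $S$, the following hold for all $1\le t\le T$.

(a) The exact attack on each training example is unique. The robust training error and the clean test error are zero, and $\widehat L(W_t)\le C/(1+\tau_t)$.

(b) $\displaystyle L_{rob}(W_t)\ge\frac1C\min\Big\{1,\frac{e^\delta}{1+\tau_t}\Big\}$.

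(c) $\mathrm{err}_{rob}(W_t)\ge1-\gamma^4$ whenever $C\le\tau_t\le e^\delta/C$.

The width may be taken large enough to satisfy the condition of Zhang et al. [2024], and $n$ large enough that $\eta T/n$ is negligible. Even then, the ratio of test loss to training loss is $\Omega(e^\delta)$ once $\tau_t\ge e^\delta$.

The delay also occurs with norm balls. In the next theorem, inputs have $d$ perturbable coordinates and one constant, unperturbed bias coordinate. The bound on the radius keeps the perturbations inside the unit ball.

**Theorem 3.2.** Suppose that the range of $\phi'$ contains $[-\omega,\omega]$ for some $\omega>0$. Let $\gamma\le\omega\gamma_0/4$, $\eta\le1$ and $n\ge1$. There is a $d$ such that the following holds under $\ell_p$ attacks of radius $\alpha$, for any $p\in[1,\infty]$ and $0<\alpha\le\frac18\min\{1,d^{1/p-1/2}\}$.

There is a distribution and, for every sufficiently large $m$, an initialization $(a,W_0)$ satisfying Assumption 2.1, such that with probability at least $0.99$ over $S$, GD with any exact attack has zero robust training error and $\mathrm{err}_{rob}(W_t)\ge0.99$ whenever

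$$1\le\tau_t\le\frac1{14}\exp\Big(\frac{\omega^2\sqrt\eta}{400\,\gamma}\Big).$$

The condition on $\phi'$ says exactly that $\phi$ is not monotone. It covers GELU and SiLU, scaled to be 1-Lipschitz.

### 3.2 Matching Guarantees for Adversarial Training and Moreau's Envelope

**Theorem 3.3.** Suppose that Assumption 2.1 holds, $\eta\le1$, $\zeta\in(0,1]$, and $m\ge100H^2\Lambda^4/(\zeta^2\gamma^4)$. Put $\bar\delta=(1+\zeta)\delta/\sqrt{1-\eta/8}$. For any exact attack, $\|W_T-V_T\|\le\bar\delta$ almost surely, and

$$\mathbb EL_{rob}(W_T)\le e^{\bar\delta}\,\frac{2\Lambda^2}{\tau_T}+\frac{10\Lambda}{\gamma^2n},\qquad \mathbb EL_{rob}(V_T)\le\frac{2\Lambda^2}{\tau_T}+\frac{10\Lambda}{\gamma^2n}.$$

On separable data, the factor $1/(1-\alpha_1)$ can thus be replaced by one that does not grow with $T$, and the bound holds for the last iterate. At $\eta=1$, with enough width and data, Moreau smoothing reaches a small constant risk in $\mathcal O(\gamma^{-2})$ steps, while GD can need $e^{\Omega(1/\gamma)}$. This comparison counts outer iterations only.

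To summarize both directions, let

$$\mathcal R(\eta,\gamma,T)=\limsup_{n\to\infty}\ \limsup_{m\to\infty}\ \sup\ \mathbb EL_{rob}(W_T).$$

The supremum is over exact attacks and over instances, in any dimension, that have $H=1$ and satisfy Assumption 2.1. Let $T_\varepsilon(\eta,\gamma)$ be the least $T\ge1$ with $\mathcal R\le\varepsilon$.

**Corollary 3.4.** Let $\gamma\le\gamma_0$, $\eta\le1$, $\varepsilon\le1/(4C)$ and $\delta'=\delta/\sqrt{1-\eta/8}$. Then

$$\Omega\Big(\frac{e^\delta}{\eta\gamma^2\varepsilon}\Big)\le T_\varepsilon(\eta,\gamma)\le\mathcal O\Big(\frac{e^{\delta'}(\delta'+\ln(1/\varepsilon))^2}{\eta\gamma^2\varepsilon}\Big).$$

Moreover, $\min_{\eta\le1}T_\varepsilon(\eta,\gamma)$ lies between $\Omega(\gamma^{-4}\varepsilon^{-1})$ and $\mathcal O(\gamma^{-4}\varepsilon^{-1}\ln^2(1/\varepsilon))$.

The two exponents differ by less than 7% for all $\eta\le1$. They differ by $\mathcal O(1)$ when $\eta\le\gamma^{2/3}$. In particular, $\sqrt{\ln2}$ cannot be replaced by another constant.

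## 4 Proof Sketch

### 4.1 Lower Bounds

Each perturbation set contains the clean input, many *lures*, and many *traps*. The first step writes the identity of the sample into the weights. After that, all training examples choose lures with a common large component. This component depends on the sample and is orthogonal to the earlier ones, so averaging over examples does not shrink it.

The training margin $s_t$ follows $s_{t+1}-s_t\approx\eta\gamma^2\sigma(s_t)$, so $s_t\approx\ln\tau_t$. The orthogonal steps accumulate squared length

$$\sum_t\eta^2\sigma(s_t)^2\approx\frac\eta{\gamma^2}\int_0^\infty\sigma(s)\,ds=\delta^2.$$

Every unseen example has a trap pointing against this displacement. Its margin is about $\ln\tau_t-\delta$, which is negative until $\tau_t\approx e^\delta$. For $\ell_p$ balls, we reproduce these vectors as tangent features at finitely many points where the initial network has its smallest margins.

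### 4.2 Upper Bounds

We compare GD with the proximal trajectory on the same sample, in the spirit of the comparison inequalities of Kobayashi [1975]. Co-coercivity of the logistic loss bounds each increase in their squared distance in terms of the *proximal* gradient alone. Proximal steps decrease the loss, which starts at no more than $\ln2$, so these increases sum to about $\delta^2$. The proximal trajectory generalizes by on-average stability [Lei and Ying, 2020]. Finally, moving a distance $\bar\delta$ multiplies the logistic loss by at most $e^{\bar\delta}$.

## 5 Conclusion

On robustly separable data, the worst-case cost of full-batch adversarial training with constant $\eta\le1$ is governed by the factor $e^{\sqrt{\eta\ln2}/\gamma}$. A step size of order $\gamma^2$ removes this factor, and so do exact proximal steps. Our hard instances depend on $n$, $\eta$, $\gamma$ and the horizon. The finite perturbation sets are exponentially large in $n$, and the $\ell_p$ construction uses exponential dimension and an unquantified width. We leave open whether the delay occurs under $\ell_p$ attacks with random initialization.

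# Supplementary Material

## A Technical Theorems and Lemmas

We use the elementary facts

$$\sigma\le\min\{1,\ell\},\quad|\sigma'|\le\tfrac14,\quad|(\ln\sigma)'|\le1,\quad\ell(r-b)\le e^b\ell(r)\ \ (b\ge0),$$

and $e^{-r}/2\le\ell(r)\le e^{-r}$ for $r\ge0$.

Let $\kappa=H/\sqrt m$. Column $s$ of $\nabla f_W(x)$ is $a_s\phi'(\langle W^{(s)},x\rangle)x$. Hence this gradient has norm at most 1 and is $\kappa$-Lipschitz in $W$.

Let $\partial h_z(W)$ be the convex hull of the vectors $y\nabla f_W(\tilde x)$ over exact attacks $\tilde x$. A *direction at $W$* is a vector

$$g=\frac1n\sum_i\sigma(h_{z_i}(W))v_i,\qquad v_i\in\partial h_{z_i}(W).$$

Put $P(W)=\frac1n\sum_i\sigma(h_{z_i}(W))$, so that $\|g\|\le P(W)\le\min\{1,\widehat L(W)\}$. Under Assumption 2.1,

$$\langle g,U\rangle\ge(\gamma-\kappa\|W-W_0\|)P(W).\tag{1}$$

**Lemma A.1.** If $g$ is a direction at $W$, then

$$\widehat L(W')\ge\widehat L(W)-\langle g,W'-W\rangle-\tfrac\kappa2P(W)\|W'-W\|^2.\tag{2}$$

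If $v\in\partial h_z(W)$, $v'\in\partial h_z(W')$, $p=\sigma(h_z(W))$ and $p'=\sigma(h_z(W'))$, then

$$\langle pv-p'v',W-W'\rangle\le-4(p-p')^2+\tfrac\kappa2(p+p')\|W-W'\|^2.\tag{3}$$

*Proof.* Apply smoothness at each exact attack and average. This gives

$$h_z(W')\le h_z(W)+\langle v,W'-W\rangle+\tfrac\kappa2\|W'-W\|^2.$$

Convexity of $\ell$ now gives (2). For (3), multiply this inequality by $p$, multiply its counterpart with $W$ and $W'$ exchanged by $p'$, and add. Then use $(p-p')(h_z(W)-h_z(W'))\le-4(p-p')^2$, which holds because $\sigma$ is decreasing and $\frac14$-Lipschitz. ∎

We also use two published results.

**Theorem A.2** (Danskin's theorem; see Clarke [1975]). Let $F(W,x)$ and $\nabla_WF(W,x)$ be jointly continuous, with $x$ ranging over a compact set. The generalized gradient of $\max_xF(\cdot,x)$ at $W$ is the convex hull of $\nabla_WF(W,x)$ over the maximizers $x$.

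**Theorem A.3** [Leshno et al., 1993]. If $\phi$ is continuous and not a polynomial, the functions $\phi(\langle w,\cdot\rangle+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^d$.

If $\eta\kappa<1$, then (2) makes the proximal objective strongly convex. So $V_{t+1}$ is unique, and it is a symmetric function of the sample. By Theorem A.2, $V_{t+1}=V_t+\eta g_t'$ for a direction $g'_t$ at $V_{t+1}$. By definition, $W_{t+1}=W_t+\eta g_t$ for a direction $g_t$ at $W_t$.

## B Missing Proofs in Section 3.1

In B.1 and B.2, all $\mathcal O(\cdot)$ constants are absolute, and $\gamma\le\gamma_0$ with $\gamma_0$ sufficiently small.

### B.1 The Construction

Put $\lambda=\gamma^2/\Lambda$ and $c=1-2\gamma$. Choose a prime $q\in[4n^2/\lambda^2,8n^2/\lambda^2]$ and put $\nu=\eta\lambda/(10nq)$. Let $\mathcal A$ be the family of $n$-element subsets of $\mathbb F_q$. The construction has three further ingredients:

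- an integer $1\le N\le\min\{T,\lceil1/(\eta\gamma^3)\rceil\}$ and a unit vector $\theta\in\mathbb R^N$;
- unit vectors $\xi_A\in\mathbb R^D$ for $A\in\mathcal A$, with $0\le\langle\xi_A,\xi_{A'}\rangle\le n/q$ whenever $A\ne A'$;
- a link $\psi$, equal either to the identity or to $r\mapsto\sqrt m\tanh(r/\sqrt m)$ with $m\ge\Lambda^4/\gamma^4$.

Work in $\mathbb Ru\oplus\mathbb R^{\mathbb F_q}\oplus(\mathbb R^D\otimes\mathbb R^N)$, where $u$ is a unit vector. Write $e_k$ and $e'_j$ for the standard bases of $\mathbb R^{\mathbb F_q}$ and $\mathbb R^N$. For $k\in\mathbb F_q$, let $K_k$ consist of

$$\begin{aligned}
\text{the clean point}\quad&x_k=\gamma u+(\lambda+2\nu)e_k,\\
\text{the lures}\quad&x_{k,A,j}=\gamma u+(\lambda+\nu j/N)e_k+3\nu\mathbf 1_{A^c}+c\,\xi_A\otimes e'_j&&(A\in\mathcal A,\ j\in[N]),\\
\text{the traps}\quad&\bar x_{k,A}=\gamma u+2\lambda e_k-c\,\xi_A\otimes\theta&&(A\in\mathcal A,\ k\notin A).
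\end{aligned}$$

Each of these has norm at most $\gamma+2\lambda+3\nu q+c\le1$.

Fix $I\in\mathcal A$. For $k\in I$, put $v_{t,k}=x_{k,I,t}$ if $1\le t\le N$, and $v_{t,k}=x_k$ otherwise. With $\chi(r)=\sigma(\psi(r))\psi'(r)$, define the *reference trajectory*

$$w_0=0,\qquad w_{t+1}=w_t+\frac\eta n\sum_{k\in I}\chi(\langle w_t,v_{t,k}\rangle)v_{t,k}.\tag{4}$$

The Gram matrix of the $v_{t,k}$ is invariant under permutations of $I$, and it does not depend on the choice of $I$ or $\theta$. So $r_t=\langle w_t,v_{t,k}\rangle$ and $\chi_t=\chi(r_t)\in(0,1)$ do not depend on $k$, $I$ or $\theta$.

Put $M_t=\eta\sum_{j<t}\chi_j$ and $s_t=\gamma^2M_t$. Summing (4) gives

$$w_t=\gamma M_tu+\rho_t\mathbf 1_I+\rho_t'\mathbf 1_{I^c}+c\,\xi_I\otimes b_t,$$

where

$$\frac{\lambda M_t}n\le\rho_t\le\frac{2\lambda M_t}n,\qquad0\le\rho'_t\le3\nu M_t,\qquad b_{t,j}=\eta\chi_j\mathbf 1\{j<t\}\quad(j\in[N]).$$

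By the choice of $\nu$,

$$0\le3\nu\langle w_t,\mathbf 1_{I^c}\rangle\le9\nu^2qM_t\le0.9\,\nu\rho_t.\tag{5}$$

**Lemma B.1.** For $0\le t\le T+1$,

$$1+\tau_t/4\le e^{s_t}\le1+2\tau_t.\tag{6}$$

For $0\le t\le T$, we have $\lambda M_t\le1$, $\psi(r_t)=s_t+\mathcal O(\gamma^2)$, and

$$\chi_t=(1+\mathcal O(\gamma^2))\,\sigma(s)\quad\text{for all }s\in[s_t,s_{t+1}].\tag{7}$$

In particular, $\chi_t\ge1/(4(1+\tau_t))$.

*Proof.* Let $\Psi(s)=s+e^s-1$, so that $\Psi'=1/\sigma$. We prove by induction that $\tau_t/2\le\Psi(s_t)\le2\tau_t$. This implies (6), since $e^s-1\le\Psi(s)\le2(e^s-1)$ for $s\ge0$. The case $t=0$ is trivial.

Assume the bound at some $t\le T$. Then $s_t\le\Lambda$, so $\lambda M_t\le1$ and $\rho_t\le2$. The lure used at step $t$ is orthogonal to $\xi_I\otimes b_t$, so (5) gives

$$0\le r_t-s_t\le2\lambda\rho_t\le2\gamma^2.$$

For the tanh link, $|\psi(r)-r|\le r^3/m$ and $|1-\psi'(r)|\le r^2/m$ when $r\ge0$. Both are $\mathcal O(\gamma^4)$ for $r\le2\Lambda$. This proves the estimate for $\psi(r_t)$. Since $|(\ln\sigma)'|\le1$ and $s_{t+1}-s_t=\eta\gamma^2\chi_t\le\gamma^2$, it also proves (7). Integrating $1/\sigma$ over $[s_t,s_{t+1}]$ now gives

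$$\Psi(s_{t+1})-\Psi(s_t)=(1+\mathcal O(\gamma^2))\eta\gamma^2,$$

which completes the induction. ∎

**Lemma B.2.** Let $1\le t\le T$. For $k\in I$, the vector $v_{t,k}$ is the unique minimizer of $\langle w_t,\cdot\rangle$ on $K_k$, and $r_t\ge s_t>0$. For $k\notin I$,

$$\langle w_t,\bar x_{k,I}\rangle\le s_t+1-c^2\langle\theta,b_t\rangle.\tag{8}$$

*Proof.* Fix $k\in I$ and put $\Gamma(v)=\langle w_t,v-x_k\rangle$. Every trap in $K_k$ has $A\ne I$. Since $\|b_t\|\le M_t$,

$$\Gamma(\bar x_{k,A})\ge(\lambda-2\nu)\rho_t-\frac nqM_t\ge\Big(\frac{\lambda^2}{2n}-\frac{\lambda^2}{4n}\Big)M_t>0.$$

For a lure,

$$\Gamma(x_{k,A,j})=-(2-j/N)\nu\rho_t+3\nu\langle w_t,\mathbf 1_{A^c}\rangle+c^2\langle\xi_A,\xi_I\rangle b_{t,j}.$$

There are three cases.

- If $A\ne I$, then $A^c$ meets $I$, so $\Gamma\ge\nu\rho_t>0$.
- If $A=I$ and $j<t$, then $\tau_j\le1/\gamma+1$ gives $\chi_j\ge\gamma/5$. Hence $\Gamma\ge-4\nu+\eta\gamma/10>0$.
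- If $A=I$ and $j\ge t$, then $b_{t,j}=0$, and (5) gives $\Gamma\le-0.1\nu\rho_t<0$. On this range $\Gamma$ is strictly increasing in $j$.

So the unique minimizer is $x_{k,I,t}$ if $t\le N$, and $x_k$ otherwise. The bound $r_t\ge s_t$ was shown above. For $k\notin I$, the left side of (8) equals $s_t+2\lambda\rho'_t-c^2\langle\theta,b_t\rangle$, and $2\lambda\rho'_t\le6\nu\le1$. ∎

### B.2 Proof of Theorem 3.1

**The instance.** The distribution must not depend on $m$, so we choose $\theta$ using the identity link. Let $N=\min\{T,\lceil1/(\eta\gamma^3)\rceil\}$. Let $b^\circ$ be the vector $b_{N+1}$ for the identity link, and put $\theta=b^\circ/\|b^\circ\|$. This is not circular, because the $\chi_j$ do not depend on $\theta$.

For the $\xi_A$ we use the polynomial design of Nisan and Wigderson [1994]. Let $\xi_A\in\mathbb R^{\mathbb F_q^2}$ be the normalized indicator of the graph of $\prod_{k\in A}(X-k)$. Distinct graphs share fewer than $n$ points, so $0\le\langle\xi_A,\xi_{A'}\rangle\le n/q$. The dimension is $1+q+q^2N=\mathcal O(n^4\Lambda^4/(\eta\gamma^{11}))$.

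Draw $k\in\mathbb F_q$ and $y\in\{\pm1\}$ uniformly and independently. The example is $(yx_k,y)$, with $\mathcal B(yx_k)=yK_k$. For a tanh network at $W_0=0$, we have $f_0=0$ and $\nabla f_0(x)=xa^\top$. So Assumption 2.1 holds with $U=ua^\top$.

**The trajectory.** With probability at least $1-n^2/q\ge1-\gamma^4$, the sampled indices are distinct and form a set $I\in\mathcal A$. If $W=wa^\top$ and $\psi$ is the tanh link, then

$$yf_W(yv)=\psi(\langle w,v\rangle),\qquad y\nabla f_W(yv)=\psi'(\langle w,v\rangle)\,va^\top.$$

Since $\psi$ is strictly increasing, Lemma B.2 and induction give $W_t=w_ta^\top$, with unique attacks for $t\ge1$. Part (a) follows from Lemmas B.1 and B.2, together with $\langle w_t,x_k\rangle\ge s_t>0$ for every $k$.

**The displacement.** Mark quantities for the identity link by $\circ$. The proof of Lemma B.1 gives $\Psi(s_j)=(1+\mathcal O(\gamma^2))\tau_j$ for both links. Since $(\ln\Psi)'\ge1/2$ on $(0,\infty)$, we get $s_j=s_j^\circ+\mathcal O(\gamma^2)$. Then (7) gives $\chi_j=(1+\mathcal O(\gamma^2))\chi_j^\circ$, and so

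$$\langle\theta,b_t\rangle=(1+\mathcal O(\gamma^2))\,\|b_t\|^2/\|b^\circ\|.$$

For either link and $t'=\min\{t,N+1\}$, (7) also gives

$$\|b_t\|^2=\frac\eta{\gamma^2}\sum_{j=1}^{t'-1}\chi_j(s_{j+1}-s_j)=\frac\eta{\gamma^2}(1+\mathcal O(\gamma^2))\big(\ell(s_1)-\ell(s_{t'})\big).$$

In particular $\|b^\circ\|\le(1+\mathcal O(\gamma^2))\delta$. We have $\ell(s_1)=\ln2-\mathcal O(\gamma^2)$. If $t'<t\le T$, then $\tau_N\ge1/\gamma$, so $\ell(s_{t'})\le4\gamma$ by (6). In all cases,

$$c^2\langle\theta,b_t\rangle\ge\delta\Big(1-\frac{\ell(s_t)}{\ln2}\Big)-\mathcal O(\gamma\delta).$$

Since $\gamma\delta\le1$, (8) yields an absolute constant $C_1>0$ such that, for all $k\notin I$,

$$\langle w_t,\bar x_{k,I}\rangle\le G(s_t)+C_1,\qquad G(s):=s-\delta+\frac{\delta\,\ell(s)}{\ln2}.\tag{9}$$

A test index lies outside $I$ with probability $1-n/q\ge1-\gamma^4$.

**Parts (b) and (c).** The function $G$ is convex and $G(0)=0$. For $s\ge\delta/2$,

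$$G(s)\le s-\delta+\delta e^{-\delta/2}/\ln2\le s-\delta+2.$$

Hence $G(s)\le(s-\delta)_++2$ for all $s\ge0$. Since $\psi(r)\le r_+$, every example with index outside $I$ has robust loss at least

$$\tfrac12e^{-C_1-2}\min\{1,e^{\delta-s_t}\}.$$

Together with (6), this proves (b).

For (c), put $C_2=C_1+3$. If $C$ is large and $C\le\tau_t\le e^\delta/C$, then $\delta\ge2C_2$, and (6) gives $1\le s_t\le\delta-C_2$. At the endpoints of this interval,

$$G(1)\le1-\delta/2<-C_1,\qquad G(\delta-C_2)\le2-C_2<-C_1.$$

By convexity, $G(s_t)<-C_1$. So (9) is negative, and every example with index outside $I$ is misclassified under attack. ∎

### B.3 Proof of Theorem 3.2

**The reference trajectory.** Apply B.1 with the identity link, orthonormal vectors $\xi_A$, and the parameters

$$\eta'=\omega^2\eta/8,\qquad\gamma'=4\gamma/\omega.$$

Then $\tau_t':=\eta'\gamma'^2t=2\tau_t$. Let $N=4^l$ be the largest power of 4 with $\tau'_N\le1$, and let $\theta=N^{-1/2}\mathbf 1$. Take $T\ge N$ large enough to contain the window in the theorem.

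Lemma B.1 gives $\chi_j\ge1/8$ for $j\le N$. Within the window we have $t>N$, so

$$c^2\langle\theta,b_t\rangle\ge\frac{\eta'\sqrt N}{16}\ge\frac{\sqrt{\eta'}}{32\gamma'}\ge\frac{\omega^2\sqrt\eta}{400\gamma},\qquad s_t+1\le\ln(1+4\tau_t)+1<\ln(14\tau_t).$$

By Lemma B.2, throughout the window the training scores are strictly positive and the scores (8) are strictly negative. It remains to reproduce these finitely many scores with arbitrary accuracy.

**Bounded features.** Let $\mathsf H=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes l}$. This matrix has entries $\pm1$, orthogonal columns, and row sums $\sqrt N$. Give

$$\Omega=\{\pm1\}^{\mathbb F_q}\times\{\pm1\}^{\mathcal A}\times[N]$$

the uniform measure. Define a linear isometry $J$ into $L^2(\Omega)$ by setting, at the point $((\epsilon_k),(\epsilon_A),i)$,

$$Je_k=\epsilon_k,\qquad J(\xi_A\otimes e'_j)=\epsilon_A\mathsf H_{ij}.$$

Then $J(\xi_A\otimes\theta)=\epsilon_A$. Write each $v\in K_k$ as $\gamma'u+v^\perp$. We obtain $\|Jv^\perp\|_\infty\le2\lambda+3\nu q+c\le1$.

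**The data.** Let $\mathbb R^d$ have standard basis vectors $E_*$, $E_k$ and $E_{y,k,v}$, for $k\in\mathbb F_q$, $y=\pm1$ and $v\in K_k$. Fix $0<\varsigma\le\alpha/2$, which is also the value of the bias coordinate. For uniform independent $k$ and $y$, the example has label $y$ and input

$$y\big(E_*/2+(\alpha+\varsigma)E_k\big).$$

Its perturbations $\tilde x$ have Euclidean norm at most 1, including the bias, and satisfy $y\langle\tilde x,E_*\rangle\ge3/8$. In particular, balls with opposite labels are disjoint.

For $v\in K_k$, define the *site*

$$x^{y,k,v}=y\big(E_*/2+3\varsigma E_k+\varsigma E_{y,k,v}\big).$$

Its $\ell_1$ distance from the input $(k,y)$ is $\alpha-\varsigma$, and its $\ell_\infty$ distance from every other input exceeds $\alpha$. So it lies in the interior of its own ball and outside all the others. The sites are linearly independent.

**The initialization.** We use three kinds of neurons.

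1. *Margin neurons* have only a bias weight, chosen so that $\phi'=\omega\gamma'$ on every input.
2. *Feature neurons* have one weight vector for each $o\in\Omega$. It is chosen so that $\phi'=\omega(Jv^\perp)(o)$ at every site $x^{y,k,v}$. This is possible by linear independence and the assumption on the range of $\phi'$.
3. *Output neurons* set the initial function, as follows.

Around the sites choose disjoint closed Euclidean balls $O_{y,k,v}\subset\mathbb R^d$ of radius at most $\varsigma$. Take them so small that each lies in its own perturbation set and misses the others, and that each feature neuron's derivative varies by at most $\varsigma$ on it.

Define a continuous function $F$ on the union of the perturbation sets. Outside the balls $O_{y,k,v}$, put $yF=2T+2$. At the site $x^{y,k,v}$, put $yF=\varsigma$ if $v=x_k$ and $yF=4\varsigma$ otherwise. Interpolate linearly along radii.

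A non-monotone Lipschitz function is not a polynomial. By Theorem A.3, a finite sum $\sum_jc_j\phi(\langle u_j,\cdot\rangle+\beta_j)$ approximates $F$ within $\varsigma/2$. Represent term $j$ by $\lfloor|c_j|\sqrt m\rfloor$ output neurons whose outer weights have the sign of $c_j$. For fixed $\varsigma$, this uses $\mathcal O(\sqrt m)$ neurons and adds error $\mathcal O(1/\sqrt m)$.

Split the remaining neurons equally between the first two kinds, and split the feature neurons equally over $\Omega$. Arrange them in identical pairs with opposite outer signs, so that they contribute nothing to $f_{W_0}$. Give the $\mathcal O(1)$ leftover neurons zero weights.

For large $m$ we then have $|f_{W_0}-F|\le\varsigma$, so $yf_{W_0}\ge0$. The number $m_1$ of margin neurons is at least $4m/9$. Give $U$ the column $\operatorname{sign}(a_s)E_*/\sqrt{m_1}$ on each margin neuron, and zero columns elsewhere. Then, on every perturbation set,

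$$y\langle\nabla f_{W_0}(\tilde x),U\rangle\ge\tfrac23\cdot\omega\gamma'\cdot\tfrac38=\gamma.$$

So Assumption 2.1 holds.

**The dynamics.** Below, $o(1)$ denotes a quantity that tends to zero as $\varsigma\to0$, uniformly over $m\ge m_0(\varsigma)$ for a sufficiently large $m_0(\varsigma)$. Let $x\in O_{y,k,v}$ and $x'\in O_{y',k',v'}$. Then $yy'\langle x,x'\rangle=1/4+o(1)$, and therefore

$$yy'\langle\nabla f_{W_0}(x),\nabla f_{W_0}(x')\rangle=\frac14\cdot\frac{\omega^2}2\big(\gamma'^2+\langle v^\perp,v'^\perp\rangle\big)+o(1)=\frac{\omega^2}8\langle v,v'\rangle+o(1).\tag{10}$$

For $t\le T$ we have $\|W_t-W_0\|\le T$. So the gradients of $f$ stay within $\kappa T=o(1)$ of their initial values. Also, $yf_{W_t}\ge T+2-\varsigma$ outside the balls $O_{y,k,v}$, while $yf_{W_t}\le T+2\varsigma$ at the site $x^{y,k,x_k}$. Hence every exact attack lands in one of these balls.

Suppose that the sampled indices are distinct, and call their set $I$. We show by induction on $t\le T$ that

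$$y(f_{W_t}-f_{W_0})(x)=\langle w_t,v\rangle+o(1)\qquad\text{uniformly on every }O_{y,k,v}.\tag{11}$$

The case $t=0$ is trivial. Assume (11) at time $t$. The minimum of $yf_{W_0}$ on $O_{y,k,v}$ lies in $[0,5\varsigma]$, so the minimum of $yf_{W_t}$ there is $\langle w_t,v\rangle+o(1)$.

For small $\varsigma$, the attack on a training example $(k,y)$ thus lands in $O_{y,k,v_{t,k}}$. For $t\ge1$, this follows from the uniqueness in Lemma B.2, whose gaps do not depend on $\varsigma$. For $t=0$, the minimum is at most $2\varsigma$ on that ball and at least $3\varsigma$ on the others. In both cases the example's loss derivative has magnitude $\chi_t+o(1)$. By (10), the GD step changes $yf(x)$ on $O_{y,k,v}$ by

$$\frac{\eta'}n\sum_{k'\in I}\chi_t\langle v_{t,k'},v\rangle+o(1).$$

This matches (4) and proves (11) at time $t+1$.

Now fix $\varsigma$ small enough to preserve the finitely many strict signs found at the start of the proof. Throughout the window, all training examples have positive robust margin, and all examples with index outside $I$ have negative robust margin. The probability of a repeated index and the test probability of $I$ are both at most $\gamma_0^4\le0.01$. ∎

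## C Missing Proofs in Section 3.2

Assume the hypotheses of Theorem 3.3, and put $R=\Lambda/\gamma\ge2$. The width condition reads $\kappa R^2\le\zeta/10$. It implies

$$\eta\kappa\le\frac\zeta{40},\qquad3\kappa R\le0.15\,\zeta\gamma,\qquad\frac{4\kappa\Lambda}{\gamma^2}\le\frac\zeta5.\tag{12}$$

Write $P_t=P(W_t)$ and $P'_t=P(V_{t+1})$. Sums over $t$ run over $0\le t<T$.

**Lemma C.1.** Almost surely,

$$\widehat L(V_T)\le\frac{2\Lambda^2}{\tau_T},\qquad\max\Big\{\eta\sum_tP_t,\ \eta\sum_tP_t'\Big\}\le\frac{4\Lambda}{\gamma^2},\qquad\eta^2\sum_tP_t'^2\le\frac{\delta^2}{(1-\zeta/80)(1-0.15\zeta)^2}.$$

*Proof.* Let $W^*=W_0+RU$. By Assumption 2.1 and smoothness, $h_z(W^*)\ge\Lambda-\kappa R^2/2\ge\Lambda-1$. Hence

$$2\eta T\widehat L(W^*)\le2\eta Te^{1-\Lambda}\le\gamma^{-2}\le R^2/4.$$

If $\|W-W^*\|\le2R$ and $g$ is a direction at $W$, then (2) gives

$$\langle g,W-W^*\rangle\le\widehat L(W^*)-\tfrac12\widehat L(W).$$

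Also $\eta\|g\|^2\le\widehat L(W)$. As long as $W_t$ and $V_{t+1}$ lie within $2R$ of $W^*$, expanding the squares gives

$$\begin{aligned}
\|W_{t+1}-W^*\|^2&\le\|W_t-W^*\|^2+2\eta\widehat L(W^*),\\
\|V_{t+1}-W^*\|^2+\eta\widehat L(V_{t+1})&\le\|V_t-W^*\|^2+2\eta\widehat L(W^*).
\end{aligned}$$

Every step has length at most $1\le R/2$. By induction, both squared distances stay at most $5R^2/4$ up to time $T$, and $\eta\sum_t\widehat L(V_{t+1})\le5R^2/4$.

All iterates are therefore within $3R$ of $W_0$. By (1) and (12),

$$\langle g_t,U\rangle\ge(1-0.15\zeta)\gamma P_t,\qquad\langle g'_t,U\rangle\ge(1-0.15\zeta)\gamma P'_t.\tag{13}$$

Summing over $t$ bounds $\eta\sum_tP_t$ and $\eta\sum_tP'_t$ by $3R/(0.85\gamma)\le4\Lambda/\gamma^2$. This is the second claim.

Finally, (2) applied at $V_{t+1}$ gives

$$\widehat L(V_t)-\widehat L(V_{t+1})\ge\eta(1-\eta\kappa/2)\|g_t'\|^2.$$

So $\widehat L(V_t)$ is non-increasing, which gives the first claim. For the third, sum this inequality and use $\widehat L(V_0)\le\ln2$ together with (12) and (13). ∎

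**Lemma C.2.** Almost surely, $\|W_T-V_T\|\le\bar\delta$.

*Proof.* Put $X_t=\|W_t-V_t\|^2$ and $Y=W_t-V_{t+1}$. Then $X_{t+1}=\|Y+\eta g_t\|^2$ and $X_t=\|Y+\eta g'_t\|^2$. Average (3) over the sample and apply Jensen's inequality to obtain

$$\begin{aligned}
X_{t+1}-X_t&=2\eta\langle g_t-g'_t,Y\rangle+\eta^2\|g_t\|^2-\eta^2\|g'_t\|^2\\
&\le\eta^2P_t^2-8\eta(P_t-P_t')^2+\eta\kappa(P_t+P'_t)\|Y\|^2-\eta^2\|g'_t\|^2.
\end{aligned}$$

By the Cauchy–Schwarz inequality,

$$P_t^2\le\frac{P_t'^2}{1-\eta/8}+\frac{(P_t-P_t')^2}{\eta/8}.$$

Also $\|Y\|^2\le2X_t+2\eta^2\|g'_t\|^2$ and $2\eta\kappa(P_t+P'_t)\le1$. Therefore

$$X_{t+1}\le\big(1+2\eta\kappa(P_t+P'_t)\big)X_t+\frac{\eta^2P_t'^2}{1-\eta/8}.$$

By Lemma C.1 and (12), the product of the multipliers is at most $e^{4\zeta/5}$. Since $X_0=0$,

$$\sqrt{X_T}\le\frac{e^{0.4\zeta}}{\sqrt{1-\zeta/80}\,(1-0.15\zeta)}\cdot\frac\delta{\sqrt{1-\eta/8}}.$$

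For $\zeta\le1$, the first factor is at most $e^{0.6\zeta}\le1+\zeta$. ∎

**Lemma C.3.** Replace $z_1$ in $S$ by an independent example $\tilde z$, and let $\widetilde V_t$ be the resulting proximal iterates. Then $\mathbb E\|V_T-\widetilde V_T\|\le10\Lambda/(\gamma^2n)$.

*Proof.* Put $\Delta_t=V_t-\widetilde V_t$, $p_t=\sigma(h_{z_1}(V_{t+1}))$ and $\tilde p_t=\sigma(h_{\tilde z}(\widetilde V_{t+1}))$. Take the inner product of $\Delta_{t+1}=\Delta_t+\eta(g'_t-\tilde g'_t)$ with $\Delta_{t+1}$, and apply (3) to the $n-1$ shared examples. This gives

$$\|\Delta_{t+1}\|\le\|\Delta_t\|+\frac{\eta\kappa}2(P_t'+\widetilde P'_t)\|\Delta_{t+1}\|+\frac\eta n(p_t+\tilde p_t).$$

Let $M=\max_{t\le T}\|\Delta_t\|$. Summing, and using Lemma C.1 and (12), gives

$$M\le\frac M5+\frac\eta n\sum_t(p_t+\tilde p_t).$$

By symmetry, $\mathbb Ep_t=\mathbb E\tilde p_t=\mathbb EP'_t$. Hence $\mathbb EM\le\frac54\cdot\frac{8\Lambda}{\gamma^2n}$. ∎

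*Proof of Theorem 3.3.* The distance bound is Lemma C.2. Both $h_{\tilde z}$ and $\ell$ are 1-Lipschitz, so

$$\ell(h_{\tilde z}(W_T))\le\ell\big(h_{\tilde z}(\widetilde V_T)-\bar\delta\big)+\|V_T-\widetilde V_T\|\le e^{\bar\delta}\ell(h_{\tilde z}(\widetilde V_T))+\|V_T-\widetilde V_T\|.$$

The expectation of the left side is $\mathbb EL_{rob}(W_T)$. By symmetry, $\mathbb E\ell(h_{\tilde z}(\widetilde V_T))=\mathbb E\widehat L(V_T)$. Lemmas C.1 and C.3 now give the bound for $W_T$. The same argument, with $V_T$ in place of $W_T$ and $0$ in place of $\bar\delta$, gives the bound for $V_T$. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.1(b), and apply Theorem 3.3 with $\zeta\to0$. They give

$$\frac1{2C}\min\Big\{1,\frac{e^\delta}{1+\tau_T}\Big\}\le\mathcal R(\eta,\gamma,T)\le\frac{2\Lambda^2e^{\delta'}}{\tau_T}.$$

If $\mathcal R\le\varepsilon\le1/(4C)$, the left inequality forces $\tau_T\ge e^\delta/(4C\varepsilon)$. With $Q=e^{\delta'}/\varepsilon$, the right side is at most $\varepsilon$ for some $\tau_T=\mathcal O(Q\ln^2Q)$. This proves the first claim.

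Since $e^\delta\ge\delta^2=\eta\ln2/\gamma^2$, the lower bound is $\Omega(\gamma^{-4}\varepsilon^{-1})$ for every $\eta\le1$. The choice $\eta=\gamma^2$ makes $\delta'\le1$ and gives the stated upper bound. ∎
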